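# The Optimal Permutation Equivariant Denoiser for Every Graph at Every Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model that translates between graphs should at least be able to copy one. Laabid et al. (2024) showed that, on pure noise, the best permutation equivariant denoiser for this task returns only label frequencies. We extend their theorem to the whole forward process, for every graph and for absorbing, uniform and marginal noise. A variational problem for a single node gives the optimal loss at every noise level, and the law of the denoiser's output at almost all levels, with errors that vanish uniformly over graphs as the number of nodes grows. For spectrally pseudorandom graphs, this yields the sharp threshold at which the denoiser switches from label frequencies to copying.

## 1. Introduction

In retrosynthesis, most of the product graph reappears in the reactants. Laabid et al. (2024) therefore test graph diffusion models on *identity reactions*, where the target is a relabelled copy of the conditioning graph $\mathbf Y$. Their Theorem 1 says that at the final time $t=T$, the optimal permutation equivariant denoiser predicts the marginal label distribution of $\mathbf Y$ at every position.

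At that time the input carries no signal. At any earlier time, the optimal denoiser has to weigh all $n!$ atom mappings against the noisy graph, and its success depends on the structure of $\mathbf Y$. We ask how long the collapse to the marginal lasts and what replaces it.

Our contributions: **1) We determine the optimal equivariant loss at every noise level**, for an arbitrary deterministic graph. **2) We identify the law of the optimal output**, which is that of an average of $\mathbf Y$ over two independent soft atom mappings. **3) We compute the information that the noisy graph holds about the atom mapping.** **4) We give a sharp spectral bound on the duration of the collapse**, with exact thresholds for explicit graphs such as Paley graphs.

## 2. Related Work

The conference version of the source paper (Laabid et al., 2025) has the same theorem and points to an appendix for other time steps. We have not been able to compare with that appendix. We claim no novelty for the exact description of the optimum as a posterior over $n!$ relabellings, which is a case of orbit averaging (Kamb and Ganguli, 2024). Our subject is the evaluation of this posterior.

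Two works are closest. Wu et al. (2022) find sharp thresholds for matching *random* graphs by computing a mutual information. Lee et al. (2025) find the error curve for an *arbitrary* weakly dense graph planted in $G(n,p)$, locating its jumps up to factors $1\pm\zeta$ in $p$. After complementation, binary absorbing noise is their model with $p=1-\alpha$, where $\alpha$ is the survival probability of an edge. For dense graphs the entire transition lies in $\alpha=O(\log n/n)$, below that resolution. We resolve this range, though their result covers sparser graphs than ours.

Our variational problem is the Bethe formula of block models (Decelle et al., 2011). For a fixed number of independently assigned blocks, Coja-Oghlan et al. (2018) prove such a formula under a convexity condition. For two blocks without convexity, Dominguez and Mourrat (2022, 2024) give a one-sided bound and a representation by a fixed point. Our proof passes through a limit with a fixed number of blocks. We prove that step in full but do not count it among our contributions. What we add is a formula that holds with as many blocks as nodes, each used exactly once, uniformly over their interactions.

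## 3. Methods

Let $\mathbf Y$ have $n\ge3$ nodes. Its node labels and symmetric edge labels $y_{ab}$ lie in an alphabet of size $K\ge 2$ containing the empty label $\perp$. Diagonal entries are arbitrary. Write $\hat{\mathbf y}$ for the histogram of the off-diagonal edge labels and $\bar{\mathbf y}$ for that of all $n^2$ entries, so $\|\hat{\mathbf y}-\bar{\mathbf y}\|_1\le2/n$.

As in Austin et al. (2021) and Vignac et al. (2023), the noisy graph $\mathbf X_\alpha$ is obtained by passing each node and each unordered pair of the target independently through the channel

$$W_\alpha(x\mid k)=\alpha\,1\{x=k\}+(1-\alpha)m_x,\qquad \alpha=\textstyle\prod_{s\le t}(1-\beta_s).\tag{1}$$

Thus $t=T$ means $\alpha=0$. For *absorbing* noise, $m$ is the point mass at $\perp$ and we set $d=n\alpha$. For *uniform or marginal* noise, we assume $\min_xm_x\ge m_0>0$ and set $d=n\alpha^2$. Logarithms are natural, and constants $C,c>0$ depend only on $K$ and $m_0$.

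Relabelling the target does not change the cross-entropy of an equivariant denoiser. We may therefore take the atom mapping to be a uniform permutation $\sigma$, so that the target has edge labels $y_{\sigma_i\sigma_j}$. The posterior marginals minimize cross-entropy among all denoisers, and they are equivariant. The optimal equivariant denoiser and its loss per pair are thus

$$D^*(\mathbf X_\alpha,\mathbf Y)_{ij}=\mathbb P(y_{\sigma_i\sigma_j}=\cdot\mid\mathbf X_\alpha),\qquad L(\alpha)=H(y_{\sigma_1\sigma_2}\mid\mathbf X_\alpha).\tag{2}$$

The loss also measures the distance from collapse:

$$H(\hat{\mathbf y})-L(\alpha)=\mathbb E\,\mathrm{KL}(D^*_{12}\,\|\,\hat{\mathbf y}).\tag{3}$$

**The one-node problem** A *belief* is a probability vector on $[n]$, that is, a soft atom mapping for one node. Two beliefs $p,q$ predict the label distribution

$$\mathbf Y[p,q]_k=\textstyle\sum_{a,b}p(a)q(b)\,1\{y_{ab}=k\}.$$

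An *experiment* is a noisy observation of a uniformly random $a\in[n]$. We identify it with the law $\mu$ of the resulting posterior belief, and write $I(\mu)$ for the information it gives about $a$. The experiment $\mathbf 0$ shows nothing, and $\mathbf 1$ shows $a$.

Given a channel $W$ on labels, the experiment $T_\lambda\mu$ consists of $\mathrm{Poisson}(\lambda)$ independent items. Each item draws a uniform $b\in[n]$ and shows the output of $\mu$ on $b$ together with the output of $W$ on $y_{ab}$. Let $I_W(r)$ be the mutual information of $W$ under the input law $r$. Define a symmetric bilinear form on signed measures and a potential by

$$\mathcal E_W(\mu,\nu)=\iint I_W(\mathbf Y[p,q])\,\mu(dp)\nu(dq),\qquad B(\mu)=I(T_\lambda\mu)-\tfrac\lambda2\mathcal E_W(\mu-\mathbf 1,\mu-\mathbf 1).\tag{4}$$

With $W=W_\alpha$ and $\lambda=n-1$, put

$$\Phi(\alpha)=\min_{\mu=T_\lambda\mu}B(\mu),\qquad \ell(\alpha)=\min_{\mu\text{ optimal}}\iint H(\mathbf Y[p,q])\,\mu(dp)\mu(dq),\tag{5}$$

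where *optimal* means attaining $\Phi(\alpha)$. Both minima exist (App. A). We set $\ell(\alpha)=0$ for $\alpha>1$.

### 3.1. Theoretical results on permutation equivariance

Our first result says that this problem describes the denoiser along the whole forward process.

**Theorem 1.** *(The optimal permutation equivariant denoiser at every noise level) Let $\varepsilon=(\log n)^{-1/10}$. The following hold for every $\mathbf Y$.*

*(i) The function $\ell$ is nonincreasing, and for every $\alpha\in[0,1]$,*

$$\ell((1+\varepsilon)\alpha)-C\varepsilon\;\le\;L(\alpha)\;\le\;\ell((1-\varepsilon)\alpha)+C\varepsilon.\tag{6}$$

*(ii) Let $\zeta>0$ and $n\ge n_0(\zeta,K,m_0)$. In every window $[\alpha_0,(1+\varepsilon)\alpha_0]\subset(0,1]$, all but a $\zeta$-fraction of noise levels, measured by $d\alpha/\alpha$, have an optimal $\mu$ with the following property. For independent $p,q\sim\mu$, the laws of $D^*_{12}$ and $\mathbf Y[p,q]$ are within Wasserstein distance $\zeta$.*

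*(iii) For every $\alpha\in(0,1]$,*

$$H(\hat{\mathbf y})-C\sqrt d\;\le\;L(\alpha)\;\le\;C(\log n/d)^{1/4}.\tag{7}$$

App. B.5 contains the proof. At $\alpha=0$ the only fixed point is $\mathbf 0$, so $\mathbf Y[p,q]=\bar{\mathbf y}$, the edge prediction found by Laabid et al. (2024). By (iii), this collapse persists for every graph while $d\ll1$, and the loss vanishes once $d\gg\log n$. Parts (i) and (ii) describe the range in between. The small shift of $\alpha$ in (6) accommodates abrupt transitions such as those of Sec. 4.

Behind Theorem 1 is a formula for how much of the atom mapping survives the noise.

**Theorem 2.** *(The information about the atom mapping) For every $\mathbf Y$ and $\alpha$,*

$$\Big|\tfrac1nI(\sigma;\mathbf X_\alpha)-\Phi(\alpha)\Big|\le\frac{C(1+d)}{\log n}.\tag{8}$$

*Moreover,*

$$I(T_{(n-1)/2}\mathbf 1)\le\Phi(\alpha)\le I(T_{n-1}\mathbf 1).\tag{9}$$

We prove this in App. B.4. Informally, the information per node is at least what half of a noisy row reveals about its owner when all other nodes are mapped, and at most what a full row reveals.

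### 3.2. Methods of proof

**Decoupling** Revealing a few mapped nodes makes the posterior nearly pairwise independent (Montanari, 2008). We also need the empirical law of the beliefs to concentrate, as in Barbier and Panchenko (2022). Here the beliefs are $n$ points in dimension $n$, so we prove concentration only for the tests that matter. Maurey's sampling argument reduces these to a family small enough for a union bound.

**Comparison** We compare the permutation model, a much larger model with independent labels, and the one-node problem through a maximum principle. This follows the Hamilton–Jacobi viewpoint of Dominguez and Mourrat (2022). Monotonicity takes the place of convexity, an idea related to Chen (2022).

## 4. Examples

For pseudorandom graphs, the lower bound in (9) is tight. Let $A_k=(1\{y_{ab}=k\}-\bar{\mathbf y}_k)_{a,b}$.

**Theorem 3.** *(A sharp spectral threshold for the collapse) Fix $\kappa\in(0,1]$ and $\zeta\in(0,1)$. Consider graphs with $n\to\infty$, $\min_k\bar{\mathbf y}_k$ bounded away from zero, and $\max_k\|A_k\|_{\rm op}\le n^{1-\kappa/2+o(1)}$. Define $\alpha_*$ by $(n-1)I_{W_{\alpha_*}}(\bar{\mathbf y})=2\kappa\log n$.*

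*(i) If $\alpha\le(1-\zeta)\alpha_*$, then $\mathbb E\,\mathrm{KL}(D^*_{12}\|\hat{\mathbf y})\to0$.*

*(ii) If $\alpha\ge(1+\zeta)\alpha_*$ and $(y_{ab})$ has at most $n^{\kappa+o(1)}$ distinct rows, then $L(\alpha)\to0$.*

The proof is in App. B.6. The condition on rows is automatic when $\kappa=1$.

**Paley graphs** The Paley graph on $q$ nodes has nontrivial eigenvalues $(-1\pm\sqrt q)/2$. Take $q=n^{\kappa+o(1)}$ and replace each node by $n/q$ twins. Both parts of Theorem 3 apply, so (i) is best possible for every $\kappa$. The thresholds are

$$\alpha_*\sim\frac{4\kappa\log_2n}{n}\quad\text{(absorbing)},\qquad\alpha_*\sim2\sqrt{\frac{\kappa\log n}{n}}\quad\text{(uniform)}.$$

### 4.1. Conclusion

The marginal prediction at $t=T$ is one end of a family of averages of $\mathbf Y$, selected at each noise level by a one-node variational problem. The result has limits. Its errors are additive per pair and decay slowly, so it is informative for large dense graphs and gives no useful estimate for small sparse molecules. It does not describe the node outputs, which make up an $O(1/n)$ fraction of the loss terms. We also do not claim that (5) can be solved efficiently in general.

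# Appendices

App. A collects facts about channels and experiments. Apps. B.1–B.3 analyse a Poisson version of the problem, and Apps. B.4–B.6 deduce the theorems. We write $\Lambda=\log n$. In error bounds we may assume that $n$ is large, by increasing $C$.

## A. Details on Channels and Experiments

**Contraction** A channel $W$ has *contraction* $\eta\in(0,1]$ if $\mathrm{KL}(rW\|r'W)\le\eta\,\mathrm{KL}(r\|r')$ for all $r,r'$. If $x$ is its output on $y$, with noise independent of $(U,y,O)$, then

$$I(U;x\mid O)\le\eta\, I(U;y\mid O).\tag{10}$$

The right side is the information in an observation that shows $y$ with probability $\eta$ and is otherwise blank. Replacing observations by such erasures, one at a time, can therefore only increase the information about $U$ (Polyanskiy and Wu, 2017). We call this *erasure comparison*.

For a channel on labels,

$$0\le I_W\le\eta\log K,\qquad|I_W(r)-I_W(r')|\le C\eta\,\|r-r'\|_1^{1/2}.\tag{11}$$

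To see the second bound, write $r=(1-z)r_0+zr_1$ and $r'=(1-z)r_0+zr_1'$ with $z=\|r-r'\|_1/2$. By (10), applied to the mixture indicator, $I_W(r)-(1-z)I_W(r_0)$ lies in $[0,\eta(h_2(z)+z\log K)]$, where $h_2$ is binary entropy. The same holds for $r'$.

The channel $W_\alpha$ satisfies

$$\frac{d}{16n}\|r-r'\|_1^2\le\mathrm{KL}(rW_\alpha\|r'W_\alpha)\le\frac{Cd}{n}\mathrm{KL}(r\|r').\tag{12}$$

For absorbing noise, the upper bound is convexity. The lower bound follows from $\mathrm{KL}\ge\alpha\sum_{k\ne\perp}(\sqrt{r_k}-\sqrt{r'_k})^2$ and Cauchy–Schwarz. For the other noises, the lower bound is Pinsker's inequality. The upper bound is trivial if $\alpha>1/2$. Otherwise it follows from $\mathrm{KL}\le\chi^2\le2\alpha^2\|r-r'\|_1^2/m_0$ and Pinsker's inequality.

**Poisson observations** Let $O_s$ consist of $O$ and $\mathrm{Poisson}(s)$ further observations that are i.i.d. and independent of $O$ given $\sigma$. With $x$ one more such observation, differentiating the Poisson weights gives

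$$\partial_sI(\sigma;O_s)=I(\sigma;x\mid O_s)=I(\sigma;x)-I(x;O_s).\tag{13}$$

In particular, $I(\sigma;O_s)$ is concave in $s$.

Two channels used at rates $\lambda$ and $s$ can be *pooled* into one channel at rate $\lambda+s$, which picks one of them and reports its choice. Under pooling, the products of the rate with $\eta$, $I_W$ and $\mathcal E_W$ add.

**Test channels** A probability measure on a finite simplex is determined by its mean and its integrals of $I_V$ over binary-output channels $V$. Indeed, if $V(1\mid a)=(1+zb_a)/2$, then

$$I_V(p)=\sum_ap(a)\phi(zb_a)-\phi(z\,b\cdot p),\qquad\phi(x)=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)}.$$

Expanding in $z$ gives the integrals of $(b\cdot p)^{2j}$, and these functions span all polynomials on the simplex. By compactness, approximate agreement of the means and of finitely many such integrals forces any prescribed Wasserstein closeness.

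**Experiments** The experiments form the compact convex set $\mathcal M$ of laws of beliefs with uniform mean. Given $a$, the output of $\mu$ has law $np(a)\mu(dp)$. Write $\mu\otimes\nu$ for observing both experiments independently given $a$.

Write $\mu\preceq\nu$ if $\mu$ can be simulated from $\nu$. Equivalently, $\int\phi\,d\mu\le\int\phi\,d\nu$ for all continuous convex $\phi$ (Blackwell, 1953). Hence monotone sequences converge. Mixtures, $\otimes$ and $T_\lambda$ preserve the order. The form $\mathcal E=\mathcal E_W$ is nonincreasing in each argument because $I_W$ is concave, and $\mathcal E(\mathbf 1,\mathbf 1)=0$.

These operations, and the mutual informations below, are jointly continuous in the rates and experiments. This is because, given the Poisson counts, they are expressed by integrals of bounded continuous functions of finitely many independent beliefs. By (13),

$$\partial_sI(\rho\otimes T_s\nu)=\mathcal E(\rho\otimes T_s\nu-\mathbf 1,\nu).\tag{14}$$

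**Lemma 1.** *(Ordered differences) If $\mu\preceq\mu'$ and $\nu\preceq\nu'$, then $\mathcal E(\mu'-\mu,\nu'-\nu)\le0$.*

*Proof.* Take independent uniform $a,b$. Realize $\mu,\mu'$ by observations $U,U'$ of $a$, with $U'$ including $U$. Likewise realize $\nu,\nu'$ by observations $S,S'$ of $b$. Let $x$ be the output of $W$ on $y_{ab}$. Since $U'$ and $S'$ are independent given $(U,S)$,

$$\mathcal E(\mu-\mu',\nu)=I(U';x\mid U,S)\le I(U';x,S'\mid U,S)=I(U';x\mid U,S')=\mathcal E(\mu-\mu',\nu').\qquad\square$$

For side information $\rho\in\mathcal M$, define

$$\Gamma\mu=\rho\otimes T_\lambda\mu,\qquad B_{\lambda,\rho}(\mu)=I(\Gamma\mu)-\tfrac\lambda2\mathcal E(\mu-\mathbf 1,\mu-\mathbf 1),\qquad\Psi(\lambda,\rho)=\min_{\mu=\Gamma\mu}B_{\lambda,\rho}(\mu).$$

The next lemma adapts the potential argument of Kumar et al. (2014).

**Lemma 2.** *(Monotone iteration lowers the potential) If $\mu\preceq\Gamma\mu$ or $\mu\succeq\Gamma\mu$, then $\Psi(\lambda,\rho)\le B_{\lambda,\rho}(\mu)$.*

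*Proof.* Put $\mu_s=(1-s)\mu+s\Gamma\mu$. By (14),

$$\partial_sB_{\lambda,\rho}(\mu_s)=\lambda\,\mathcal E(\Gamma\mu_s-\mu_s,\Gamma\mu-\mu).$$

If $\mu\preceq\Gamma\mu$, then $\mu_s\preceq\Gamma\mu\preceq\Gamma\mu_s$. In the other case all these orders reverse. Either way, Lemma 1 makes the derivative nonpositive. The iterates $\Gamma^j\mu$ are therefore monotone with nonincreasing potential, and their limit is a fixed point. $\square$

Starting from $\mathbf 1$ shows that fixed points exist. By compactness, all our minima are attained and $\Psi$ is lower semicontinuous.

## B. Theoretical Results on the Optimal Denoiser

### B.1. Proof that Beliefs Decouple

We use two systems with hidden labels $\sigma\in[n]^N$. In the *permutation system*, $N=n$ and $\sigma$ is a uniform permutation. In the *independent system*, $N\ge n^2$ and the $\sigma_i$ are i.i.d. uniform.

In both, the observation $O$ contains the output of $\rho$ on each $\sigma_i$. It also contains $\mathrm{Poisson}(\lambda N/2)$ uniform pairs $i\ne j$, each with an output of $W$ on $y_{\sigma_i\sigma_j}$. Assume that $W$ has contraction $\eta$ and $\lambda\eta\le\log^3N$. Define

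$$f(\lambda,\rho)=\tfrac1NI(\sigma;O),\quad p_i=\mathbb P(\sigma_i=\cdot\mid O),\quad\hat\mu=\tfrac1N\textstyle\sum_i\delta_{p_i},\quad\mu_N=\mathbb E\hat\mu\in\mathcal M.$$

Let the experiment $R_u$ reveal its input with probability $1-e^{-u}$. Put $\delta=N^{-1/4}$, let $R$ denote fresh outputs of $R_\delta$ on all nodes, and set $\Delta=I(\sigma_1;R\mid O)$. By exchangeability,

$$I(\sigma_1;\sigma_2,\dots,\sigma_k\mid O)\le\Delta\,/\,\mathbb P(R\text{ reveals at least }k-1\text{ of the nodes }2,\dots,N).\tag{15}$$

**Lemma 3.** *(Concentration of the log-posterior) Let $F=-\log\mathbb P(\sigma\mid O)$. For all $\rho$ and $k\ge2$,*

$$\|F-\mathbb EF\|_k\le Ck(k+\log^3N)\sqrt N.$$

*Proof.* **Removing two nodes.** Fix a set $J$ of at most two nodes. Split $O=(O',O'')$, where $O''$ contains everything touching $J$. Let $G=\log[\mathbb P(\sigma\mid O)/\mathbb P(\sigma\mid O')]$, so that $\mathbb Ee^{-G}\le1$.

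Take a reference law for $O''$ with the same law of positions, with independent beliefs drawn from $\rho$, and with independent outputs of $W$ on uniform labels. Let $g$ and $\bar g$ be the densities of $O''$ given $\sigma$ and given $O'$, respectively. Then $G=\log g-\log\bar g$ and $\mathbb E[1/\bar g]\le1$.

Each belief contributes a factor at most $n$ to $g$. Each pair contributes a factor of mean at most $1+\eta K$, since contraction of KL implies contraction of $\chi^2$ by second-order expansion. Hence $\mathbb Eg\le n^2e^{2K\lambda\eta}$. Markov's inequality gives

$$\mathbb P(|G|>2\Lambda+2K\lambda\eta+2x)\le3e^{-x},$$

so $\|G\|_k\le C(k+\log^3N)$.

**Exposing nodes.** Let $\mathcal F_i$ be generated by $\sigma_1,\dots,\sigma_i$ and the observations involving only these nodes. In the permutation system, swap $\sigma_i$ with $\sigma_j$ for uniform $j\in\{i,\dots,N\}$, and put $J=\{i,j\}$. In the independent system, redraw $\sigma_i$ and put $J=\{i\}$. Then redraw all observations touching $J$.

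Given $\mathcal F_i$, the result $(\tilde\sigma,\tilde O)$ has the law of $(\sigma,O)$ given $\mathcal F_{i-1}$. Also $\mathbb P(\sigma\mid O')=\mathbb P(\tilde\sigma\mid O')$. The martingale differences of $F$ are therefore $D_i=\mathbb E[\tilde G-G\mid\mathcal F_i]$. Given $J$, the variables $G$ and $\tilde G$ have the same law. The inequality $\|\sum D_i\|_k\le(k-1)(\sum\|D_i\|_k^2)^{1/2}$ of Burkholder (1988) finishes the proof. $\square$

**Lemma 4.** *(Simultaneous concentration of tests) For any $M$ channels $V$ on $[n]$ with contraction $\theta$,*

$$\mathbb E\max_V\Big|\int I_V\,d(\hat\mu-\mu_N)\Big|\le C\theta\big[\Delta+(\log M+\log^3N)^2N^{-1/4}\big].$$

*Proof.* Let $A_s$ contain $\mathrm{Poisson}(s)$ outputs of $V$ at every node, and let $v_i$ be a further output at $i$. For a fixed value $o$ of $O$, (13) gives

$$\partial_sI(\sigma;A_s\mid o)=\textstyle\sum_i[I_V(p_i)-I(v_i;A_s\mid o)].$$

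For $s\le\delta/\theta$, (10) and erasure comparison give $I(v_i;A_s\mid o)\le\theta I(\sigma_i;R\mid o)$. Set $z_V(o)=I(\sigma;A_{\delta/\theta}\mid o)$. Integrating in $s$,

$$0\le\int I_V\,d\hat\mu-\frac{\theta z_V(o)}{\delta N}\le\frac\theta N\sum_iI(\sigma_i;R\mid o).$$

The right side does not depend on $V$ and has mean $\theta\Delta$.

Next, $z_V(O)=\mathbb E[F-F_V\mid O]$, where $F_V=-\log\mathbb P(\sigma\mid O,A_{\delta/\theta})$. Adding $A_{\delta/\theta}$ only changes $\rho$, so Lemma 3 applies to both $F$ and $F_V$. Taking $k=2+\log M$ gives

$$\mathbb E\max_V|z_V-\mathbb Ez_V|\le M^{1/k}\max_V\|z_V-\mathbb Ez_V\|_k\le Ck(k+\log^3N)\sqrt N.$$

Combining the last two displays proves the lemma. $\square$

**Lemma 5.** *(Decoupling) In both systems,*

$$|2\partial_\lambda f-\mathcal E(\mu_N,\mu_N)|\le C\eta(\Delta^{1/4}+N^{-1/64}).$$

*Proof.* We may assume $\Delta\le1$. By (13), $2\partial_\lambda f=\mathbb E\,I_W(\mathbb P(y_{\sigma_1\sigma_2}=\cdot\mid O))$. By (15), Pinsker's inequality and (11), this is within $C\eta\Delta^{1/4}$ of $\mathbb E\,I_W(\mathbf Y[p_1,p_2])$. The latter is within $C\eta/N$ of $\mathbb E\,\mathcal E(\hat\mu,\hat\mu)$. Since

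$$\mathbb E\,\mathcal E(\hat\mu,\hat\mu)-\mathcal E(\mu_N,\mu_N)=\mathbb E\,\mathcal E(\hat\mu-\mu_N,\hat\mu),$$

it remains to bound $\mathbb E\sup_q|\mathcal E(\hat\mu-\mu_N,\delta_q)|$.

Let $\hat q$ be the empirical law of $r=\lceil N^{1/16}\rceil$ draws from $q$. For every $p$, we have $\mathbb E\|\mathbf Y[p,\hat q]-\mathbf Y[p,q]\|_1\le\sqrt{K/r}$. By (11), restricting the supremum to the at most $n^r$ empirical laws costs $C\eta r^{-1/4}$.

The channel $V_q(x\mid a)=\sum_bq(b)W(x\mid y_{ab})$ has contraction $\eta$. With $e_a$ the point belief at $a$,

$$I_W(\mathbf Y[p,q])=I_{V_q}(p)+\textstyle\sum_ap(a)I_W(\mathbf Y[e_a,q]).$$

Lemma 4 with $M=n^r$ bounds the contribution of the first term by $C\eta(\Delta+N^{-1/64})$.

The second term is linear in $p$, with coefficients in $[0,\eta\log K]$. The mean of $\hat\mu$ is the conditional expectation of the empirical law of $\sigma$. It is exactly uniform in the permutation system. In the independent system, its expected $\ell_1$ distance from uniform is at most $\sqrt{n/N}\le N^{-1/4}$. $\square$

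### B.2. Proof that the Permutation Constraint Is Negligible

Fix $\lambda_0$ with $\lambda_0\eta\le\log^3N$ for the systems being compared. Let $\varphi$ be a function on $[0,\lambda_0]\times\mathcal M$. Call $\mu\in\mathcal M$ a *lower tangent* of $\varphi$ at $(\lambda,\rho)$ with error $\xi$ if, for every $\nu\in\mathcal M$ and as $s\downarrow0$,

$$\begin{aligned}\varphi(\lambda,\rho\otimes T_s\nu)&\ge\varphi(\lambda,\rho)+s\,\mathcal E(\mu-\mathbf 1,\nu)-s\xi-o(s),\\ \varphi(\lambda-s,\rho)&\ge\varphi(\lambda,\rho)-\tfrac s2\mathcal E(\mu,\mu)-s\xi-o(s).\end{aligned}$$

For an *upper tangent*, reverse the inequalities and the signs of the errors.

**Lemma 6.** *(Comparison) Let $\varphi$ be continuous and $\psi$ lower semicontinuous. Suppose that wherever $\lambda>0$, $\varphi$ has a lower tangent and $\psi$ has an upper tangent, with error $\xi$. Then*

$$(\varphi-\psi)(\lambda,\rho)\le\max_{\rho'}(\varphi-\psi)(0,\rho')+4\xi\lambda.$$

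*Proof.* For $b>4\xi$, maximize $\varphi-\psi-b\lambda$ over the compact domain. Suppose a maximizer has $\lambda>0$, and let $\mu,\mu'$ be the two tangents there. Maximality in the two directions gives

$$\mathcal E(\mu-\mu',\nu)\le2\xi\ \text{ for all }\nu,\qquad\tfrac12\big[\mathcal E(\mu,\mu)-\mathcal E(\mu',\mu')\big]\ge b-2\xi.$$

For $\nu=(\mu+\mu')/2$ the left sides coincide, a contradiction. So the maximum is at $\lambda=0$. Let $b\downarrow4\xi$. $\square$

**Lemma 7.** *(Existence of tangents) The function $\Psi$ has upper tangents with error $0$. In each system there are continuous $\overline f,\underline f$ within $N^{-1/8}\Lambda$ of $f$ that have lower and upper tangents, respectively, with error $C\eta N^{-1/64}$.*

*Proof.* **The one-node problem.** Let $\mu$ attain $\Psi(\lambda,\rho)$. After either perturbation, $\mu$ is comparable with its image under $\Gamma$. By Lemma 2, the perturbed $\Psi$ is at most the perturbed potential of $\mu$. By (14), that potential has derivative $\mathcal E(\mu-\mathbf 1,\nu)$ in the first direction. Its derivative in $\lambda$ is

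$$\mathcal E(\mu-\mathbf 1,\mu)-\tfrac12\mathcal E(\mu-\mathbf 1,\mu-\mathbf 1)=\tfrac12\mathcal E(\mu,\mu).$$

**Lower tangents.** Put $w=N^{-1/8}$. Write $f_u,\mu_u,\Delta_u,H_u$ for $f,\mu_N,\Delta,H(\sigma_1\mid O)$ at $(\lambda,\rho\otimes R_u)$. Then $\partial_uf_u=H_u\in[0,\Lambda]$ is nonincreasing, and $\Delta_u=H_u-H_{u+\delta}$. By (13), the derivative of $f_u$ in the direction $T_s\nu$ is exactly $\mathcal E(\mu_u-\mathbf 1,\nu)$.

Let $\overline f$ and $\overline\mu$ be the averages of $f_u$ and $\mu_u$ over $u\in[0,w]$. The average of $\Delta_u$ is at most $\delta\Lambda/w$. The $\mu_u$ increase with $u$, so Lemma 1 gives

$$\operatorname{avg}_u\mathcal E(\mu_u,\mu_u)-\mathcal E(\overline\mu,\overline\mu)=\tfrac12\operatorname{avg}_{u,v}\mathcal E(\mu_u-\mu_v,\mu_u-\mu_v)\le0.$$

Lemma 5 now yields $2\partial_\lambda\overline f\le\mathcal E(\overline\mu,\overline\mu)+C\eta N^{-1/64}$. Thus $\overline\mu$ is a lower tangent.

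**Upper tangents.** Let $\underline f=\min_{u\ge0}[f_u+\Lambda(u-w)^2/w]$, so that $f\le\underline f\le f+w\Lambda$. A minimizer $u$ lies in $[w/2,w]$ and is stationary. Comparing it with $u+2\delta$ gives

$$0\le\int_0^{2\delta}(H_{u+v}-H_u)\,dv+\frac{4\Lambda\delta^2}{w}\le-\delta\Delta_u+\frac{4\Lambda\delta^2}w.$$

Hence $\Delta_u\le4\Lambda\delta/w$. Keeping this $u$ under a perturbation bounds $\underline f$ from above, so $\mu_u$ is an upper tangent by Lemma 5. $\square$

Both systems have $f(0,\rho)\le I(\rho)=\Psi(0,\rho)$. Lemmas 6 and 7 therefore give, in both systems,

$$f(\lambda,\mathbf 0)\le\Psi(\lambda,\mathbf 0)+CN^{-1/100}.\tag{16}$$

For the other direction we need a bound on permutation mixtures, in the spirit of Han and Niles-Weed (2024).

**Lemma 8.** *(The cost of sampling without replacement) For every $\rho$,*

$$f^{\rm perm}(0,\rho)\ge(1-2/\Lambda)I(\rho)-C/\Lambda.$$

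*Proof.* Let $U_i$ be the output at node $i$. Then $I(\sigma;U)=nI(\rho)-\sum_iI(U_i;U_{<i})$. Fix $i$, and put $S=\{\sigma_i,\dots,\sigma_n\}$, $j=|S|$ and $p=U_i$. By data processing,

$$I(U_i;U_{<i})\le I(p;S)=\mathbb E\log(np(S)/j).$$

The logarithm is at most $\log(n/j)$. Also $\mathbb E[p(S)\mid p,\sigma_i]\le p(\sigma_i)+j/n$. By Jensen's inequality, the conditional mean of the logarithm is thus at most $\sqrt n/j$ whenever $np(\sigma_i)\le\sqrt n$.

The variable $\log(np(\sigma_i))$ has mean $I(\rho)$, and its negative part has mean at most $1$. So $\mathbb P(np(\sigma_i)>\sqrt n)\le2(I(\rho)+1)/\Lambda$. Since $\sum_j\log(n/j)\le n$,

$$\textstyle\sum_iI(U_i;U_{<i})\le\sqrt n(1+\Lambda)+2n(I(\rho)+1)/\Lambda.\qquad\square$$

Apply Lemma 6 to $\varphi=(1-2/\Lambda)\overline f^{\rm ind}_N$ and $\psi=\underline f^{\rm perm}$. The prefactor adds at most $C\eta/\Lambda$ to the tangent error, and Lemma 8 controls $\lambda=0$. Since $f_N^{\rm ind}(\lambda,\mathbf 0)\le C\lambda\eta$, we obtain, for $\lambda\eta\le\Lambda^3$ and all $N\ge n^2$,

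$$f^{\rm ind}_N(\lambda,\mathbf 0)\le f^{\rm perm}(\lambda,\mathbf 0)+C(1+\lambda\eta)/\Lambda.\tag{17}$$

### B.3. Proof that the Independent System Attains the Formula

This is the cavity argument of Aizenman et al. (2003), in a form close to Dominguez and Mourrat (2024).

**Lemma 9.** *(The large independent system) For fixed $\mathbf Y,W,\lambda$, we have $f^{\rm ind}_N(\lambda,\mathbf 0)\to\Psi(\lambda,\mathbf 0)$ as $N\to\infty$.*

*Proof.* By (16), only the lower bound is needed. Let $S_N(u)=Nf_N^{\rm ind}(\lambda,R_u)$. Let $O$ be the $N$-node system with parameters $(\lambda(N-1)/N,R_u)$.

The system of $S_N(u)$ is $O$ with $\mathrm{Poisson}(\lambda/2)$ additional pairs. The system of $S_{N+1}(u)$ is $O$ with a new node, which has an output of $R_u$ and $\mathrm{Poisson}(\lambda)$ pairs to uniform old nodes.

Consider a sequence along which $N\to\infty$, $u$ converges, and the system $O$ has $\Delta\to0$ and $\mu_N\to\mu$. Lemma 4 with $M=\theta=1$, applied to the test channels of App. A, shows that $\hat\mu\to\mu$ in probability. By exchangeability and (15), the joint posterior of any fixed number of nodes converges in law to a product of independent beliefs from $\mu$.

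The added pairs touch distinct old nodes with probability tending to one. The information they add is a continuous function of the joint posterior of those nodes, and is bounded linearly in their number. The additional pairs therefore contribute $\frac\lambda2\mathcal E(\mu,\mu)$ in the limit. By the chain rule, taking its own label first, the new node contributes $I(R_u\otimes T_\lambda\mu)+\lambda\mathcal E(\mathbf 1,\mu)$. Hence

$$S_{N+1}(u)-S_N(u)\to B_{\lambda,R_u}(\mu).$$

In the $(N+1)$-node system, the belief of the new node converges in law to $R_u\otimes T_\lambda\mu$. The belief of node 1 converges in law to $\mu$, because given $O$ its label is asymptotically independent of the new observations. By exchangeability these laws agree, so $\mu=R_u\otimes T_\lambda\mu\succeq T_\lambda\mu$. Lemma 2 gives

$$B_{\lambda,R_u}(\mu)\ge B_{\lambda,\mathbf 0}(\mu)\ge\Psi(\lambda,\mathbf 0).$$

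By compactness, $S_{N+1}(u)-S_N(u)\ge\Psi(\lambda,\mathbf 0)-o(1)$ as $N\to\infty$ and $\Delta\to0$, uniformly in $u\in[0,1]$. The increment is always at least $-\lambda\log K$.

For fixed $w\in(0,1]$, the average of $\Delta$ over $u\in[0,w]$ is at most $\delta\Lambda/w\to0$. Average the increments over $u$ and sum over $N$. This gives $\liminf f_N^{\rm ind}(\lambda,\mathbf 0)\ge\Psi(\lambda,\mathbf 0)-w\Lambda$. Let $w\downarrow0$. $\square$

### B.4. Proof of the Information Formula

We prove Theorem 2 with an extra *probe*, which we need later. Let $V$ be a channel on labels, and let $Z_s$ consist of $\mathrm{Poisson}(sN/2)$ uniform pairs observed through $V$. Pool $W_\alpha$ at rate $n-1$ with $V$ at rate $s$. Call the resulting potential $B_s$ and its minimum over fixed points $\Phi(\alpha,s)$. We claim that for $d,s\le\Lambda^2$,

$$\big|\tfrac1nI(\sigma;\mathbf X_\alpha,Z_s)-\Phi(\alpha,s)\big|\le C(1+d+s)/\Lambda.\tag{18}$$

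The pooled channel has $\lambda\eta\le Cd+s$. So (16), (17) and Lemma 9 prove (18) with $\mathbf X_\alpha$ replaced by $\mathrm{Poisson}(1)$ observations of each pair.

Now let $\eta\le Cd/n$ be the contraction of $W_\alpha$. Let $g(k)$ be the information added by $k$ observations $x_1,\dots,x_k$ of one pair, given all other observations. Under that conditioning, (10) gives $I(x_j;x_{<j})\le(j-1)\eta^2\log K$. Thus

$$0\le kg(1)-g(k)\le\tbinom k2\eta^2\log K.$$

Replacing the Poisson counts by $1$, pair by pair, changes the information by at most $Cn^2\eta^2\le Cd^2$. The noisy node labels add at most $n\eta\log K\le Cd$. Dividing by $n$ proves (18).

The upper bound in (9) is Lemma 2 with $\mu=\mathbf 1$. For the lower bound, let $\mu=T_\lambda\mu$. Then $T_\tau\mu\preceq\mu$ for $\tau\le\lambda$, so (14) and the monotonicity of $\mathcal E$ give

$$B(\mu)=\int_0^\lambda\mathcal E(T_\tau\mu,\mu)\,d\tau-\tfrac\lambda2\mathcal E(\mu,\mu)\ge\int_0^{\lambda/2}\mathcal E(T_\tau\mathbf 1,\mathbf 1)\,d\tau=I(T_{\lambda/2}\mathbf 1).\tag{19}$$

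This holds for every channel and rate.

Finally, (8) is (18) with $s=0$ when $d\le\Lambda^2$. For larger $d$ it holds because both terms lie in $[0,\Lambda]$. $\square$

### B.5. Proof of the Denoiser Formula

Let $O_\alpha$ be either $\mathbf X_\alpha$ or the independent system with $W=W_\alpha$, $\lambda=n-1$ and $\rho=\mathbf 0$. Put $y=y_{\sigma_1\sigma_2}$. For $\gamma\in(0,1]$, let $\langle\cdot\rangle$ denote the average over $[\alpha_0,(1+\gamma)\alpha_0]\subset(0,1]$ with respect to $d\alpha/\alpha$. Let $d_0$ be the value of $d$ at $\alpha_0$.

**Lemma 10.** *(Stability over a window) Let $Z$ be an observation of $\sigma$ that does not depend on $\alpha$, treats the nodes symmetrically, and is independent of $O_\alpha$ given $\sigma$. Then*

$$\langle I(y;Z\mid O_\alpha)\rangle\le C\left(\frac{I(\sigma;Z\mid O_{\alpha_0})}{\gamma Nd_0}\right)^{1/4}.$$

*Proof.* Condition on the observed positions, and give each observation $x$ its own parameter $\alpha_x$. Let $O^-$ be the remaining observations. By joint convexity of KL, $I(Z;x\mid O^-)$ is convex in $\alpha_x$, and it vanishes at $0$. Therefore

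$$\alpha\,\partial_\alpha I(Z;O_\alpha)\ge\textstyle\sum_xI(Z;x\mid O^-).$$

Average over positions and keep only the pair observations, whose mean number is $N(n-1)/2$. By symmetry and (12),

$$\alpha\,\partial_\alpha I(Z;O_\alpha)\ge cNd\;\mathbb E\|r^Z-r\|_1^2,$$

where $r$ and $r^Z$ are the posteriors of $y$ given $O^-$ and given $(O^-,Z)$. For $\mathbf X_\alpha$, the observation $O^-$ here omits the pair $\{1,2\}$. For the independent system it has the law of $O_\alpha$, by the size-bias identity for Poisson counts.

The increase of $I(Z;O_\alpha)$ across the window is at most $I(Z;\sigma)-I(Z;O_{\alpha_0})=I(\sigma;Z\mid O_{\alpha_0})$. This bounds $\langle\mathbb E\|r^Z-r\|_1^2\rangle$. Finally, by (11),

$$I(y;Z\mid O_\alpha)\le I(y;Z\mid O^-)=\mathbb E[H(r)-H(r^Z)]\le C\,\mathbb E\|r^Z-r\|_1^{1/2}.$$

Jensen's inequality completes the proof. $\square$

*Proof of Theorem 1.* **Secants.** For a probe channel $V$, define

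$$L_V=\mathbb E\,I_V(\mathbb P(y=\cdot\mid O_\alpha)),\qquad L_V^s=\frac{2I(\sigma;Z_s\mid O_\alpha)}{sN},$$

$$\ell_V=\min_{\mu\text{ optimal}}\mathcal E_V(\mu,\mu),\qquad\ell_V^s=\frac{2(\Phi(\alpha,s)-\Phi(\alpha))}s.$$

By (13) and data processing, $0\le L_V-L_V^s\le I(y;Z_s\mid O_\alpha)$. Lemma 10 then gives

$$\langle L_V-L_V^s\rangle\le C\big(s/(\gamma d_0)\big)^{1/4}.\tag{20}$$

The secant $L_V^s$ is nonincreasing in $s$. It is also nonincreasing in $\alpha$, since further noising lowers $I(Z_s;O_\alpha)$. By Lemma 9, $\ell_V^s$ is the limit of $L_V^s$ in the independent system, so it shares both properties.

We claim that $\ell^s_V\to\ell_V$ as $s\downarrow0$. As in Lemma 7, the concave function $s'\mapsto B_{s'}(\mu)$ has slope $\frac12\mathcal E_V(\mu,\mu)$ at any $s'$ for which $\mu$ is a fixed point. Applying Lemma 2 at rate $s$ to an optimal $\mu$ gives $\ell_V^s\le\ell_V$. Conversely, if $\mu_s$ attains $\Phi(\alpha,s)$, Lemma 2 at rate $0$ gives

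$$\Phi(\alpha)\le B_0(\mu_s)\le\Phi(\alpha,s)-\tfrac s2\mathcal E_V(\mu_s,\mu_s).$$

Every limit point of $\mu_s$ is optimal, by continuity and $\Phi(\alpha,s)\le\Phi(\alpha)+Cs$. This proves the claim, and shows that $\ell_V$ is nonincreasing in $\alpha$.

For $s'<s$, (20) also bounds $\langle L_V^{s'}-L_V^s\rangle$. Letting $N\to\infty$ and then $s'\downarrow0$ gives

$$\langle|\ell_V-\ell_V^s|\rangle\le C\big(s/(\gamma d_0)\big)^{1/4}.\tag{21}$$

**Extreme noise levels.** By erasure comparison, $(O_\alpha,Z_s)$ says no more about $y$ than the labels on a random set $S$ of nodes. This set is independent of $\sigma$ and contains each node with probability at most $C(d+s)$. If $1,2\notin S$, these labels leave the law of $y$ unchanged in the independent system. For a permutation, they move it by at most $2|S|/n$ in total variation. By (11),

$$I(y;O_\alpha,Z_s)\le C\sqrt{d+s}.\tag{22}$$

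In the other direction, Lemma 10 with $Z=\sigma$ gives

$$\langle H(y\mid O_\alpha)\rangle\le C\big(\Lambda/(\gamma d_0)\big)^{1/4}.\tag{23}$$

Part (iii) follows from (22) with $s=0$ and from (23) on $[\alpha/2,\alpha]$, since $L$ is nonincreasing.

**All windows.** Take $\gamma=\varepsilon$. We show that for $O_\alpha=\mathbf X_\alpha$, every window and every $V$,

$$\langle|L_V-\ell_V|\rangle\le C\varepsilon.\tag{24}$$

On the window, $d_0\le d\le4d_0$. There are three cases.

- If $d_0<\Lambda^{-2/5}$, apply (22) in both systems and let $N\to\infty$, $s\downarrow0$. Both $L_V$ and $\ell_V$ are within $C(\sqrt{d_0}+n^{-1/2})$ of $I_V(\bar{\mathbf y})$.
- If $d_0>\Lambda^2/4$, apply (23) in both systems. Since $L^s_V\le L_V\le H(y\mid O_\alpha)$, both $\langle L_V\rangle$ and $\langle\ell_V\rangle$ are at most $C\varepsilon$.
- Otherwise take $s=d_0\Lambda^{-1/2}$. The bounds (20) and (21) equal $C\varepsilon$, and (18) gives $|L_V^s-\ell_V^s|\le C(1+1/d_0)\Lambda^{-1/2}\le C\varepsilon$.

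**The loss.** Let $V$ be the identity channel, so that $L_V=L$ and $\ell_V=\ell$. By (24), each window contains a point where $|L-\ell|\le C\varepsilon$. Monotonicity on $[\alpha/(1+\varepsilon),\alpha]$ and $[\alpha,(1+\varepsilon)\alpha]$ gives (6). Its lower bound is trivial if $(1+\varepsilon)\alpha>1$. At $\alpha=0$, (6) follows from $L=H(\hat{\mathbf y})$ and $\ell=H(\bar{\mathbf y})$.

**The output.** Choose test channels $V_1,\dots,V_k$ on the $K$ labels, as in App. A, for Wasserstein accuracy $\zeta$. Let $V$ pool them with equal weights, and let $\mu$ attain $\ell_V$. Put

$$e=k|L_V-\ell_V|+\textstyle\sum_j|L_{V_j}-\ell_{V_j}|.$$

The numbers $\mathcal E_{V_j}(\mu,\mu)-\ell_{V_j}$ are nonnegative. Their sum is at most $e$, because $kL_V=\sum_jL_{V_j}$. Hence the laws of $\mathbf Y[p,q]$ and $D^*_{12}$ agree within $2e$ on each $I_{V_j}$. Their means, $\bar{\mathbf y}$ and $\hat{\mathbf y}$, differ by at most $2/n$. Since $\langle e\rangle\le Ck\varepsilon$ by (24), Markov's inequality proves (ii). $\square$

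### B.6. Proof of the Spectral Threshold

Here constants may also depend on $\kappa$, $\zeta$ and the lower bound on $\bar{\mathbf y}$. By (12), $I_{W_\alpha}(\bar{\mathbf y})\asymp d/n$. This information is convex in $\alpha$ and vanishes at $0$. So $\alpha_*$ is well defined for large $n$, and $d(\alpha_*)\asymp\Lambda$.

**One row.** Let $W$ be $W_\alpha$, possibly pooled with the identity channel. Let $\eta$ be the contraction supplied by (12) and pooling. Direct calculation gives $\max_k\chi^2(W(\cdot\mid k)\|\bar{\mathbf y}W)\le C\eta$. Suppose that $\tau\eta=O(\Lambda)$ and $\tau I_W(\bar{\mathbf y})\le\kappa'\Lambda$ for a fixed $\kappa'<\kappa$. We claim that

$$I(T_\tau\mathbf 1)\ge\tau I_W(\bar{\mathbf y})-o(\Lambda).\tag{25}$$

Take a reference law for the items of $T_\tau\mathbf 1$ in which the channel outputs are drawn independently from $\bar{\mathbf y}W$. Let $g_a$ be the density given $a$, and let $\bar g$ be its average over $a$. Given the true $a$, the variable $\log g_a$ is compound Poisson with mean

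$$\frac\tau n\sum_b\mathrm{KL}(W(\cdot\mid y_{ab})\,\|\,\bar{\mathbf y}W).$$

Its variance is $O(\tau\eta)$, since $z\log^2z\le(z-1)^2$. Over a uniform $a$, the frequency of label $k$ in row $a$ has variance at most $\|A_k\|_{\rm op}^2/n^2=o(1)$. Thus $\log g_a=\tau I_W(\bar{\mathbf y})+o(\Lambda)$ in probability.

The posterior satisfies $np(a)=g_a/\bar g$, and $\mathbb E[1/\bar g]\le1$. Fix $\kappa''\in(\kappa',\kappa)$. Then $\mathbb P(p(a)>n^{\kappa''-1})\to0$, and this probability equals the expected mass of the coordinates of $p$ that exceed $n^{\kappa''-1}$. The remaining part $p'$ has $\|p'\|_2^2\le n^{\kappa''-1}$, so

$$\tfrac1n\|A_kp'\|_2^2\le n^{\kappa''-\kappa+o(1)}\to0.$$

Since $\mathbf Y[p,e_b]_k-\bar{\mathbf y}_k=(A_kp)_b$, we get $\mathbb E\|\mathbf Y[p,e_b]-\bar{\mathbf y}\|_1\to0$ for uniform $b$. By (11), $\mathcal E(T_\tau\mathbf 1,\mathbf 1)\ge I_W(\bar{\mathbf y})-o(\eta)$. By (14) and concavity, $I(T_\tau\mathbf 1)\ge\tau\,\mathcal E(T_\tau\mathbf 1,\mathbf 1)$, which proves (25).

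**Below the threshold.** By monotonicity, take $\alpha=(1-\zeta)\alpha_*$. Convexity gives $\iota:=(n-1)I_{W_\alpha}(\bar{\mathbf y})\le2(1-\zeta)\kappa\Lambda$. Add the identity probe at rate $s=\zeta\kappa\Lambda/\log K$. Then (19) and (25), with $\tau=(n-1+s)/2$, give

$$\Phi(\alpha,s)\ge\tfrac12(\iota+sH(\bar{\mathbf y}))-o(\Lambda).$$

Lemma 9 and subadditivity of information give $\Phi(\alpha)\le\iota/2$. By (18),

$$L(\alpha)\ge L^s_V\ge\ell^s_V-o(1)\ge H(\bar{\mathbf y})-o(1).$$

Part (i) now follows from (3).

**Above the threshold.** At $\alpha_*$, apply (25) with $\tau=\kappa'(n-1)/(2\kappa)$ and let $\kappa'\uparrow\kappa$. Theorem 2 gives $I(\sigma;\mathbf X_{\alpha_*})\ge(\kappa-o(1))n\Lambda$.

Let $Z$ record, for each $i$, the node label of $\sigma_i$ and which of the distinct rows it has. This determines the clean target, and $H(Z)\le(\kappa+o(1))n\Lambda$. Hence

$$I(\sigma;Z\mid\mathbf X_{\alpha_*})=H(Z)-I(\sigma;\mathbf X_{\alpha_*})=o(n\Lambda).$$

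Lemma 10 on $[\alpha_*,(1+\zeta)\alpha_*]$ gives $\langle L\rangle\to0$. Monotonicity proves (ii). $\square$
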